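\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[textheight=8.5in,textwidth=6.5in]{geometry}
\usepackage{hyperref}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\Ht}{\operatorname{Ht}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\fro}{\textnormal{F}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

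\title{On the Bit Complexity of Positive Semidefinite Hankel Matrices\\ and Their Symmetric Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadiri conjectured that an $n\times n$ positive definite Hankel matrix with $\ell$-bit fixed-point entries can be factored as $\mb\mb^*$ in $\Otil(n\ell)$ time. We show that this problem has a sharp threshold in $\ell$. The least bit complexity of a positive definite Hankel matrix is $\gamma n+O(\log n)$. Here $0.782<\gamma<0.789$, and $2^{\gamma/2}$ is the limit inferior of the heights of the totally real algebraic numbers. For $\ell\ge\gamma n+\frac52\log_2 n+4$, the optimal worst-case length of a description of an approximate factor $\mb$ is
\[
(2n-1)\ell-\frac{7\zeta(3)}{\pi^2\ln 2}\,n^2+O(n\log n)
\]
bits, so the conjectured time cannot be lowered by more than polylogarithmic factors. For fixed $c<\gamma$ and $\ell\le cn$, every positive semidefinite Hankel matrix has bounded rank and can be factored in $\Otil(\ell)$ time, given random access to its entries. Our main tool shows that weighted integer Chebyshev polynomials attain their limiting exponential rate up to a polynomial factor.
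\end{abstract}

\section{Introduction}

Positive definite Hankel matrices are the moment matrices of measures on the real line. They are also the Gram matrices of Krylov spaces, and their block versions are central to the sparse linear system solver of Peng and Vempala \cite{PV21}. In that solver, the number of bits in the entries of the Hankel matrix is one of the main costs.

With this application in mind, Ghadiri \cite{Gha23} studied symmetric factorizations of Hankel matrices in fixed-point arithmetic. He proved that a Hankel matrix of order $n$ and bit complexity $\ell$ can be written as $\mb\mb^*-\mc\mc^*$, up to error $2^{-\ell}$, in $\Otil(n\ell)$ time. The factors are given implicitly. His first conjecture is that the same time suffices for a factorization $\mb\mb^*$ when the matrix is positive definite. His second conjecture concerns the inverse.

For the difference $\mb\mb^*-\mc\mc^*$, the bound $\Otil(n\ell)$ is plainly optimal, because the $2n-1$ entries that define the matrix are arbitrary. For $\mb\mb^*$ the question is more delicate. The cone of positive semidefinite Hankel matrices is exponentially thin, and it is not clear how many fixed-point matrices it contains, or what they look like. We answer these questions as follows (see also Table \ref{tab:regimes}).

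\begin{enumerate}
\item Positive definite Hankel matrices first appear at $\ell=\gamma n+O(\log n)$, where $0.782<\gamma<0.789$ is given by a constant that Smyth studied in number theory. Within a window of $O(\log n)$ bits, their number jumps from zero to more than $2^{0.33n^2}$, for large $n$.

\item Above this window, we determine the number of bits needed to describe a symmetric factor up to an additive $O(n\log n)$. It is $\Theta(n\ell)$.

\item For $\ell\le cn$ with fixed $c<\gamma$ and large $n$, every positive semidefinite Hankel matrix is the moment matrix of a measure on a fixed finite set. We identify this set exactly. Such matrices can be factored in sublinear time.
\end{enumerate}

\begin{table}[ht]
\caption{Positive semidefinite Hankel matrices of large order $n$ and bit complexity $\ell$. The number $c$ is fixed, and $\delta=7\zeta(3)/(\pi^2\ln2)$.}
\centering
\small
\begin{tabular}{|c|c|c|}
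\hline
Bit complexity & Largest rank & Bits to describe a factor\\
\hline
$\ell\le 0.694\,n$ & at most $4$ & $O(\ell+\log n)$\\
\hline
$\ell\le cn$, $c<\gamma$ & $O_c(1)$ & $O_c(\ell+\log n)$\\
\hline
$\ell\ge\gamma n+\frac52\log_2 n+4$ & $n$ & $(2n-1)\ell-\delta n^2+O(n\log n)$\\
\hline
\end{tabular}
\label{tab:regimes}
\end{table}

These results show how far the running time in Ghadiri's first conjecture could be improved. We do not prove the conjectured upper bound itself.

\paragraph{Outline.}
Section \ref{sec:prelim} fixes notation. We state our results in Section \ref{sec:results} and compare them with earlier work in Section \ref{sec:related}. Section \ref{sec:circle} contains two lemmas on the unit circle, which we use in Section \ref{sec:key} to construct small integer polynomials. Sections \ref{sec:pd} and \ref{sec:psd} treat Hankel matrices above and below the threshold, and Section \ref{sec:factor} deduces the bounds for symmetric factorizations. We conclude in Section \ref{sec:conclusion}.

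\subsection{Notation and Preliminaries}
\label{sec:prelim}

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The notation $\Otil$ hides factors polylogarithmic in $n\ell$. We assume $n\ge2$ and $\ell\ge1$. The Hankel matrix of order $n$ generated by $\vh=(h_0,\ldots,h_{2n-2})$ is $\mh=(h_{i+j})_{0\le i,j<n}$.

A matrix has \emph{bit complexity at most $\ell$} if it is $2^{-f}$ times an integer matrix whose entries have absolute value at most $2^\ell$. The position $f$ of the binary point is a given integer with $0\le f\le\ell$. Scaling changes neither rank nor definiteness, so we take $f=0$ except when we measure the error of a factorization.

\paragraph{Moments.}
Let $\Rbar=\R\cup\{\infty\}$ be the real projective line, and put
\[
\vv_m(x)=\frac{(1,x,\ldots,x^m)^\top}{\max(1,|x|)^m}\quad(x\in\R),\qquad \vv_m(\infty)=(0,\ldots,0,1)^\top .
\]
These vectors are linearly independent at any $m+1$ distinct points. We identify a polynomial $Q$ of degree at most $m$ with its coefficient vector, and define
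\[
\norm{Q}_{(m)}=\max_{x\in\Rbar}|\langle Q,\vv_m(x)\rangle|=\sup_{x\in\R}\frac{|Q(x)|}{\max(1,|x|)^m}.
\]

\begin{fact}[See \cite{KS66}]
\label{fact:moment}
A real Hankel matrix $\mh$ of order $n$ is positive semidefinite if and only if $\vh=\sum_jp_j\vv_{2n-2}(x_j)$ for finitely many distinct \emph{nodes} $x_j\in\Rbar$ and \emph{masses} $p_j>0$.
\end{fact}

This is the dual form of the statement that nonnegative univariate polynomials are sums of squares. It gives $\mh=\sum_jp_j\vv_{n-1}(x_j)\vv_{n-1}(x_j)^\top$, so the rank of $\mh$ is the minimum of $n$ and the number of nodes. The first and last coordinates of $\vv_{2n-2}(x)$ add up to at least one. Hence, if the entries of $\mh$ are at most $2^\ell$ and $\deg R\le n-1$, then
\begin{equation}
\label{eq:mass}
\sum_jp_j\le 2^{\ell+1},\qquad
R^\top\mh R=\sum_jp_j\langle R,\vv_{n-1}(x_j)\rangle^2\le2^{\ell+1}\norm{R}_{(n-1)}^2 .
\end{equation}

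\paragraph{Heights.}
Let $\alpha$ be an algebraic number with primitive minimal polynomial $a\prod_{i=1}^d(x-\alpha_i)\in\Z[x]$, where $a>0$. Its height is
\[
\Ht(\alpha)=\Big(a\prod_{i=1}^d\max(1,|\alpha_i|)\Big)^{1/d}.
\]
It is \emph{totally real} if all the $\alpha_i$ are real. Suppose this holds, and let $Q\in\Z[x]$ have degree at most $m$ with $Q(\alpha)\neq0$. Then $a^m\prod_iQ(\alpha_i)$ is a nonzero integer, and therefore
\begin{equation}
\label{eq:liouville}
\max_i|\langle Q,\vv_m(\alpha_i)\rangle|\ge\Ht(\alpha)^{-m}.
\end{equation}

\begin{definition}
\label{def:sigma}
Let $\sigma$ be the supremum of all $s$ such that only finitely many totally real algebraic numbers have height less than $s$. We put
\[
\gamma=2\log\sigma,\qquad\delta=\frac{7\zeta(3)}{\pi^2\ln2}=1.2299\ldots
\]
\end{definition}

The value of $\sigma$ does not change if we allow only algebraic integers (Lemma \ref{lemma:sigma}). In that form it was studied by Smyth \cite{Smy80,Smy81}. His work and that of Flammang \cite{Fla96} give $1.3117\le\sigma\le1.3143$, and so $0.782<\gamma<0.789$. Schinzel \cite{Sch73} proved that every totally real algebraic number other than $0,\pm1$ has height at least $\sqrt\varphi$, where $\varphi=(1+\sqrt5)/2$.

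\paragraph{Lattices.}
By Minkowski's theorem, a lattice of covolume $\Delta$ in $\R^d$ has a nonzero vector with all coordinates at most $\Delta^{1/d}$ in absolute value. We also use the following transference theorem.

\begin{fact}[Banaszczyk \cite{Ban93}]
\label{fact:transference}
Let $\Gamma\subset\R^d$ be a lattice of full rank whose nonzero vectors have Euclidean norm at least $\lambda$. Then every point of $\R^d$ is within Euclidean distance $d/(2\lambda)$ of the dual lattice of $\Gamma$.
\end{fact}

\section{Results}
\label{sec:results}

Our first theorem locates the threshold.

\begin{theorem}
\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a positive definite Hankel matrix of order $n$ has bit complexity at most $\ell$, then $\ell\ge\gamma n-6\log n-O(1)$.
\item For every real Hankel matrix $\mh$ of order $n$, there is an integer Hankel matrix $\mh'$ such that $\mh'-\mh$ is positive definite and has entries at most $9n^{5/2}2^{\gamma n}$ in absolute value. In particular, some positive definite Hankel matrix of order $n$ has bit complexity at most $\gamma n+\frac52\log n+4$.
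\end{enumerate}
\end{theorem}

Part (b) says that $\gamma n+O(\log n)$ guard bits suffice to round any positive semidefinite Hankel matrix to a positive definite one. By part (a), that many are needed for the zero matrix. Above the threshold, we can count the matrices.

\begin{theorem}
\label{thm:count}
Let $\ell\ge\gamma n+\frac52\log n+4$. The number of positive definite Hankel matrices of order $n$ and bit complexity at most $\ell$ is
\[
2^{(2n-1)\ell-\delta n^2+O(n\log n)},
\]
with an absolute implied constant. The same estimate holds for positive semidefinite matrices.
\end{theorem}

Since $2\gamma-\delta>0.33$, this gives the jump described in the introduction. To describe the matrices below the threshold, define for $0\le c<\gamma$ the finite set
\[
S_c=\{\infty\}\cup\{\alpha:\ \alpha\text{ is totally real and }\Ht(\alpha)\le2^{c/2}\}.
\]

\begin{theorem}
\label{thm:below}
Fix $0\le c<\gamma$ and $C_0\ge0$. The following hold for all sufficiently large $n$.
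\begin{enumerate}[label=(\alph*)]
\item Every positive semidefinite Hankel matrix of order $n$ and bit complexity at most $cn+C_0$ has all its nodes in $S_c$. In particular, its rank is at most $|S_c|$.
\item Some positive semidefinite Hankel matrix of order $n$ and bit complexity at most $cn+2\log|S_c|+1$ has node set $S_c$ and rank $|S_c|$.
\end{enumerate}
\end{theorem}

By Schinzel's theorem, $S_c=\{0,1,-1,\infty\}$ for $c<\log\varphi=0.6942\ldots$, so in this range the rank is at most four. The next nodes come from the Lucas numbers $L_k=\varphi^k+(-1/\varphi)^k$. The sequence $h_k=L_{k-2\lfloor n/2\rfloor}$ has nodes $\varphi$ and $-1/\varphi$ and entries $O(\varphi^n)$.

We now turn to factorizations. As in \cite{Gha23}, we call $\mb$ a \emph{factor} of $\mh$ if $\norm{\mh-\mb\mb^*}_\fro<2^{-\ell}$. A \emph{representation} of $\mb$ is a bit string from which a fixed decoding rule recovers $\mb$, given $n$, $\ell$ and $f$ but not $\mh$. The lower bound below puts no restriction on this rule, or on the number of columns or the entries of $\mb$.

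\begin{theorem}
\label{thm:factor}
Consider Hankel matrices of order $n$ and bit complexity at most $\ell$.
\begin{enumerate}[label=(\alph*)]
\item Let $\ell\ge\gamma n+\frac52\log n+4$. The least $L$ such that, for some decoding rule, every positive definite $\mh$ has a factor with a representation of at most $L$ bits is
\[
L=(2n-1)\ell-\delta n^2+O(n\log n).
\]
The same holds for positive semidefinite $\mh$. For large $n$ we have $L\ge0.42\,n\ell$, so computing a representation takes $\Omega(n\ell)$ bit operations in the worst case.
\item Fix $c<\gamma$ and let $\ell\le cn$. Given random access to the entries of a positive semidefinite $\mh$, a deterministic algorithm finds in $\Otil(\ell)$ time a representation of length $O(\ell+\log n)$ of a factor with $O(1)$ columns. Each entry of the factor can be decoded in $\Otil(\ell)$ time. The algorithm and the constants depend on $c$.
\end{enumerate}
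\end{theorem}

The lower bound in Theorem \ref{thm:threshold} comes from substituting a small integer polynomial into \eqref{eq:mass}. To lose only $O(\log n)$ bits, we need a nearly optimal polynomial in \emph{every} degree. We prove that such polynomials exist for general weights.

\begin{definition}
A \emph{weight of exponent $\beta\in(0,1]$} is a positive $\pi$-periodic function $w$ such that $\ln w$ is H\"older continuous with exponent $\beta$. For a binary form $Q$ of degree $m$, let
\[
\norm{Q}_w=\max_\theta\frac{|Q(\cos\theta,\sin\theta)|}{w(\theta)^m}.
\]
Let $t_m(w)$ be the minimum of $\norm{Q}_w$ over the nonzero integer forms of degree $m$. The \emph{integer Chebyshev constant} of $w$ is $t(w)=\inf_{m\ge1}t_m(w)^{1/m}$.
\end{definition}

\begin{theorem}
\label{thm:key}
For every weight $w$ of exponent $\beta$, there is a constant $C_w$ such that
\[
t(w)^m\le t_m(w)\le C_w\,m^{1+2/\beta}\,t(w)^m\qquad\text{for all }m\ge2.
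\]
\end{theorem}

We apply this to $w_0(\theta)=\max(|\cos\theta|,|\sin\theta|)$, which has exponent one. The substitution $x=\tan\theta$ shows that $\norm{Q}_{(m)}$ is the $w_0$-norm of the form $X^mQ(Y/X)$. The next lemma identifies $t(w_0)$. We deduce it from a theorem of Smith \cite{Smi24} in Appendix \ref{sec:app}.

\begin{lemma}
\label{lemma:sigma}
We have $t(w_0)=1/\sigma$. Moreover, $\sigma$ is unchanged if Definition \ref{def:sigma} is restricted to algebraic integers.
\end{lemma}

\section{Motivation and Related Work}
\label{sec:related}

\subsection{Conditioning and Bit Complexity}

Beckermann \cite{Bec00}, improving on Tyrtyshnikov \cite{Tyr94}, showed that the least condition number of a positive definite Hankel matrix is $(3.209\ldots)^n$ up to polynomial factors. This is a practical obstacle when moments are known to limited precision \cite{ADF26}. Scaling and rounding a best-conditioned matrix gives a positive definite integer Hankel matrix with at most $1.683n+O(\log n)$ bits. This is the best earlier upper bound we know of. Theorem \ref{thm:threshold} lowers the coefficient of $n$ by more than half.

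A large condition number does not by itself force many bits, since an integer matrix with bounded entries can be exponentially ill-conditioned. A linear lower bound does follow from the classical method of comparing an integer Hankel determinant with a capacity \cite{Pol28}. In the notation of Lemma \ref{lemma:det}, the Cauchy--Binet formula gives $1\le\det\mh\le2^{(\ell+1)n}D_{n-1}^2$, and hence $\ell\ge\delta n/2-O(\log n)$. The coefficient $\delta/2\approx0.615$ is not the true one. To our knowledge, the exact coefficient, the logarithmic window, the count and the classification in Section \ref{sec:results} are new.

\subsection{Block-Krylov Methods}

The solver of \cite{PV21} works with a block-Hankel Gram matrix whose bit complexity is, up to logarithmic factors, linear in the number of block rows. The cost of these long numbers is the motivation for the conjectures in \cite{Gha23}. Our results show that no choice of starting block, scaling or rounding can remove this linear growth from a positive definite block-Hankel matrix.

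\begin{corollary}
For every block size $s$, the least bit complexity of a positive definite block-Hankel matrix with $n$ block rows is $\gamma n+O(\log n)$, uniformly in $s$. For fixed $c<\gamma$ and large $n$, a positive semidefinite one of bit complexity at most $cn$ has rank at most $s|S_c|$.
\end{corollary}
\begin{proof}
For each $i$, the $(i,i)$ entries of the blocks form a principal submatrix that is Hankel. This gives the lower bound, and the Kronecker product with an identity matrix gives the upper bound. The index sets of these $s$ submatrices partition the rows. For a positive semidefinite matrix, the rank is at most the sum of their ranks, so Theorem \ref{thm:below} applies.
\end{proof}

This is not a lower bound for solving linear systems. Kelner's recent solver \cite{Kel26}, for example, takes a different route and handles poly-conditioned systems with $\Otil(n)$ nonzero entries in $\Otil(n^2)$ bit operations.

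\subsection{Small Integer Polynomials}

Integrating a small integer polynomial against a measure with rational moments is the method of Gelfond and Schnirelman; see \cite[Chapter 10]{Mon94}. Constructing small integer polynomials by Minkowski's theorem goes back to Hilbert and Fekete. Versions with a prescribed factor appear in \cite{Amo90,BE96,Pri05}.

The closest work on the arithmetic side is that of Smith \cite{Smi24}. He showed, using the geometry of numbers, that Smyth's method of auxiliary polynomials is asymptotically sharp. Lemma \ref{lemma:sigma} is an instance of this duality, and we do not regard it as new; see also \cite{BMQS26} for general height functions. Bounding a logarithmic energy through the integrality of discriminants is an idea of Schur, which is used in \cite{Smi24,OSS24}. The constant $7\zeta(3)/(2\pi^2)$ was computed by Fili and Petsche \cite{FP15}.

Submultiplicativity gives $t_m(w)=t(w)^me^{o(m)}$ with no rate. We are not aware of an earlier polynomial bound such as Theorem \ref{thm:key}. Our proof starts from a good form of very large degree and takes a fractional power of it. We keep the integer parts of the multiplicities of its irreducible factors. We then show that Minkowski's theorem replaces all the fractional parts together at a polynomial cost, however many factors there are.

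\section{Linear Forms and Smoothing on the Circle}
\label{sec:circle}

We regard $\pi$-periodic functions of $\theta$ as functions of $z=e^{2i\theta}$ on the unit circle. Note that $|z-z'|=2|\sin(\theta-\theta')|$. For a binary form $Q$, we write $|Q|(z)=|Q(\cos\theta,\sin\theta)|$. For linear forms $L$ and $L'$, we write $\det(L,L')$ for the determinant of their coefficients.

\begin{lemma}
\label{lemma:linear}
To each nonzero complex linear form $L(X,Y)$ one can assign $s>0$ and $\xi\in\mathbb{C}$ with $|\xi|\le1$ so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|L|(z)=s|z-\xi|$ for $|z|=1$.
\item The absolute values of the two coefficients of $L$ add up to at most $4s$.
\item $|\det(L,L')|\le2ss'|1-\xi\overline{\xi'}|$ for any two such forms.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $L=A(X+iY)+B(X-iY)$. Then $|L|(z)=|Az+B|$ and $|\det(L,L')|=2|AB'-A'B|$. Let $s=\max(|A|,|B|)$. Put $\xi=-B/A$ if $|A|\ge|B|$, and $\xi=-\overline A/\overline B$ otherwise. Part (i) holds because $|Az+B|=|\overline A+\overline Bz|$ on the circle, and part (ii) is immediate. If $L$ and $L'$ fall under different cases, then $|AB'-A'B|=ss'|1-\xi\overline{\xi'}|$. Otherwise $|AB'-A'B|=ss'|\xi-\xi'|$, and $|\xi-\xi'|\le|1-\xi\overline{\xi'}|$ in the closed unit disk.
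\end{proof}

The next lemma provides a bounded substitute for the logarithmic kernel.

\begin{lemma}
\label{lemma:smooth}
Let $w$ be a weight of exponent $\beta$, and let $m\ge2$. Put $r=1-m^{-2/\beta}$ and $\eta=\ln(1/r)\le2/m^2$. For $|\xi|,|\xi'|\le1$, let
\[
K(\xi,\xi')=-\ln|1-r\xi\overline{\xi'}|.
\]
For $|z|=1$, let $\Poi_z$ be the probability measure on the circle given by the Poisson kernel at $rz$. Then:
\begin{enumerate}[label=(\roman*)]
\item $K$ is a positive semidefinite kernel, and $K\le\frac2\beta\ln m$.
\item $K(\xi,\xi')\le\eta-\ln|1-\xi\overline{\xi'}|$.
\item $\int\ln|u-\xi|\,d\Poi_z(u)=-K(\xi,z)$.
\item $\int\ln w\,d\Poi_z\le\ln w(z)+O_w(1/m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $K(\xi,\xi')=\operatorname{Re}\sum_{j\ge1}r^j\xi^j\overline{\xi'}^j/j$. For (ii), if $|u|\le1$ then
\[
|1-ru|^2-r^2|1-u|^2=(1-r)(1+r-2r\operatorname{Re}u)\ge0.
\]
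Part (iii) is the Poisson formula for $\ln|1-\overline\xi u|$, which equals $\ln|u-\xi|$ on the circle. For (iv), we have $\int|u-z|^2d\Poi_z(u)=2(1-r)$. Jensen's inequality gives $\int|u-z|^\beta d\Poi_z(u)\le\sqrt2/m$, and we apply the H\"older condition.
\end{proof}

\section{Key Estimate for Integer Polynomials}
\label{sec:key}

\begin{proof}[Proof of Theorem \ref{thm:key}]
The lower bound holds by definition. Let $Q$ be any nonzero primitive integer form of degree $N\ge1$, and put $\tau=\norm{Q}_w^{1/N}$. It suffices to prove
\begin{equation}
\label{eq:goal}
t_m(w)\le C_w\,m^{1+2/\beta}\tau^m
\end{equation}
with $C_w$ independent of $Q$, and then take the infimum over $Q$. All implied constants in this proof depend only on $w$.

\paragraph{Rounding the multiplicities.}
Write $Q=\pm\prod_jP_j^{e_j}$, where the $P_j$ are pairwise non-proportional irreducible integer forms of degrees $d_j\ge1$. Write $me_j/N=b_j+a_j$ with $b_j\in\Z$ and $0\le a_j<1$. Let
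\[
F=\prod_jP_j^{b_j},\qquad k=m-\deg F=\sum_ja_jd_j.
\]
Thus $k$ is an integer with $0\le k\le m$. Factor $P_j=\prod_{\nu\in I_j}L_\nu$ into complex linear forms, with disjoint index sets $I_j$. Let $s_\nu,\xi_\nu$ be given by Lemma \ref{lemma:linear}, and put $q_\nu=a_j$ for $\nu\in I_j$. Then $\sum_\nu q_\nu=k$ and $\sum_\nu q_\nu^2\le k$. By the definition of $\tau$, on the circle we have
\begin{equation}
\label{eq:fractional}
\ln|F|+\sum_\nu q_\nu\ln|L_\nu|\le m\ln\tau+m\ln w.
\end{equation}

Let $U=\sum_\nu q_\nu\ln s_\nu$. Each $P_j$ has a nonzero integer coefficient, so Lemma \ref{lemma:linear}(ii) gives $\prod_{\nu\in I_j}s_\nu\ge4^{-d_j}$. Since $q_\nu$ is constant on each $I_j$, it follows that
\begin{equation}
\label{eq:U}
-U\le k\ln4,\qquad-\sum_\nu q_\nu^2\ln s_\nu\le k\ln4.
\end{equation}

\paragraph{The energy of the fractional parts.}
The discriminant of each $P_j$ and the resultant of each pair are nonzero integers. (A linear form has discriminant one.) Summing over ordered pairs, we get
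\[
\sum_{\nu\ne\nu'}q_\nu q_{\nu'}\ln|\det(L_\nu,L_{\nu'})|
=\sum_ja_j^2\ln|\operatorname{Disc}P_j|+\sum_{j\ne j'}a_ja_{j'}\ln|\operatorname{Res}(P_j,P_{j'})|\ge0.
\]
For $\nu\ne\nu'$, Lemmas \ref{lemma:linear}(iii) and \ref{lemma:smooth}(ii) give
\[
K(\xi_\nu,\xi_{\nu'})\le\eta+\ln2+\ln s_\nu+\ln s_{\nu'}-\ln|\det(L_\nu,L_{\nu'})|.
\]
We sum this with coefficients $q_\nu q_{\nu'}$, and bound the diagonal terms by Lemma \ref{lemma:smooth}(i). Using \eqref{eq:U} and $k\eta\le1$, we obtain
\begin{align}
E:=\sum_{\nu,\nu'}q_\nu q_{\nu'}K(\xi_\nu,\xi_{\nu'})
&\le k^2(\eta+\ln2)+2kU-2\sum_\nu q_\nu^2\ln s_\nu+\frac{2k}\beta\ln m\nonumber\\
&\le k^2\ln2+2kU+\frac{2k}\beta\ln m+O(k).
\label{eq:energy}
\end{align}

\paragraph{A pointwise bound for $F$.}
By Lemma \ref{lemma:smooth}(ii) and (iii), every nonzero linear form satisfies $\ln|L|(z)\le\eta+\int\ln|L|\,d\Poi_z$. Hence $\ln|F|(z)\le m\eta+\int\ln|F|\,d\Poi_z$. We now integrate \eqref{eq:fractional} against $\Poi_z$ and use Lemma \ref{lemma:smooth}(iii) and (iv). This gives
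\begin{equation}
\label{eq:pointwise}
\ln\frac{|F|(z)}{w(z)^m}\le m\ln\tau-U+\sum_\nu q_\nu K(\xi_\nu,z)+O(1).
\end{equation}

\paragraph{Choosing the cofactor.}
For $\theta\in[0,\pi]$, define the vector
\[
\vy(\theta)=\frac{F(\cos\theta,\sin\theta)}{w(\theta)^m}\big(\cos^{k-j}\theta\,\sin^j\theta\big)_{j=0}^k\in\R^{k+1}.
\]
Choose $\theta_0,\ldots,\theta_k$ to maximize $\Delta=|\det(\vy(\theta_0),\ldots,\vy(\theta_k))|$, which is then positive. By Cramer's rule, every $\vy(\theta)$ is a linear combination of the $\vy(\theta_j)$ with coefficients in $[-1,1]$. By Minkowski's theorem, some nonzero integer form $R$ of degree $k$ has $|\langle R,\vy(\theta_j)\rangle|\le\Delta^{1/(k+1)}$ for all $j$. Therefore
\begin{equation}
\label{eq:minkowski}
t_m(w)\le\norm{FR}_w\le(k+1)\Delta^{1/(k+1)}.
\end{equation}

Let $z_0,\ldots,z_k$ be the corresponding points of the circle. The Vandermonde formula gives
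\[
2\ln\Delta=\sum_{j\ne l}\ln\frac{|z_j-z_l|}2+2\sum_j\ln\frac{|F|(z_j)}{w(z_j)^m}.
\]
We bound the first sum by Lemma \ref{lemma:smooth}(i) and (ii), and the second by \eqref{eq:pointwise}:
\begin{align*}
2\ln\Delta\le{}&2(k+1)(m\ln\tau-U)-k(k+1)\ln2+\frac{2(k+1)}\beta\ln m+O(k+1)\\
&-\sum_{j,l}K(z_j,z_l)+2\sum_{j,\nu}q_\nu K(\xi_\nu,z_j).
\end{align*}
The second line is at most $E$. Indeed, this is the positive semidefiniteness of $K$, applied with coefficient $1$ at each $z_j$ and coefficient $-q_\nu$ at each $\xi_\nu$. When we substitute \eqref{eq:energy}, the terms $k^2\ln2$ and $2kU$ cancel, and we are left with
\[
2\ln\Delta\le2(k+1)m\ln\tau+\frac{4(k+1)}\beta\ln m-2U+O(k+1).
\]
By \eqref{eq:U}, the term $-2U$ is at most $2k\ln 4$. Thus $\Delta^{1/(k+1)}=O(m^{2/\beta}\tau^m)$, and \eqref{eq:minkowski} gives \eqref{eq:goal}.
\end{proof}

\section{Positive Definite Hankel Matrices}
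\label{sec:pd}

To construct integer Hankel matrices, we fix the nodes and round the masses.

\begin{lemma}
\label{lemma:round}
Let $x_1,\ldots,x_d\in\Rbar$ be distinct with $d\le m+1$, and let $\mv$ be the matrix with columns $\vv_m(x_j)$. Let $\lambda>0$, and suppose that every $\vq\in\Z^{m+1}$ has $\mv^\top\vq=0$ or $\|\mv^\top\vq\|_2\ge\lambda$. Then
\[
\Lambda=\{\vp\in\R^d:\mv\vp\in\Z^{m+1}\}
\]
is a lattice, and every point of $\R^d$ is within distance $d/(2\lambda)$ of it.
\end{lemma}
\begin{proof}
The group $\Gamma=\mv^\top\Z^{m+1}$ spans $\R^d$ because $\mv$ has rank $d$. It is discrete by assumption, so it is a lattice. Its dual is $\Lambda$, and Fact \ref{fact:transference} applies.
\end{proof}

We will choose nodes that maximize the determinant. Define
\[
D_m=\max_{x_0,\ldots,x_m\in\Rbar}|\det(\vv_m(x_0),\ldots,\vv_m(x_m))|=\max_{x_0,\ldots,x_m\in\Rbar}\prod_{j<l}\psi(x_j,x_l),
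\]
where $\psi(x,x')=|x-x'|/(\max(1,|x|)\max(1,|x'|))$, extended continuously to $\Rbar$.

\begin{fact}[Fili and Petsche \cite{FP15}]
\label{fact:energy}
The minimum of $-\iint\ln\psi\,d\mu\,d\mu$ over Borel probability measures $\mu$ on $\Rbar$ is $\mathcal E=7\zeta(3)/(2\pi^2)$.
\end{fact}

\begin{lemma}
\label{lemma:det}
For $m\ge2$ we have $\ln D_m=-\mathcal Em^2/2+O(m\ln m)$. In particular, $\log D_{2n-2}=-\delta n^2+O(n\log n)$.
\end{lemma}
\begin{proof}
Draw the points independently from a minimizing measure and take the expected logarithm of the product. This gives $\ln D_m\ge-\binom{m+1}2\mathcal E$.

For the upper bound, we pass to the circle by $x=\tan\theta$. There $\psi(z,z')=|z-z'|/(2w_0(z)w_0(z'))$. Let $z_0,\ldots,z_m$ attain $D_m$, and use Lemma \ref{lemma:smooth} with $w=w_0$ and $\beta=1$. Applying part (iii) twice gives
\[
-\iint\ln|u-u'|\,d\Poi_{z_j}(u)\,d\Poi_{z_l}(u')=K(rz_j,z_l).
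\]
For $j\ne l$ this is at most $2\eta-\ln|z_j-z_l|$, by two applications of part (ii). For $j=l$ it is at most $2\ln m$. We apply Fact \ref{fact:energy} to the average of the measures $\Poi_{z_j}$, and use part (iv) for the weights. The result is
\[
(m+1)^2\mathcal E\le\sum_{j\ne l}\big(-\ln\psi(z_j,z_l)+O(1/m)\big)+O(m\ln m)=-2\ln D_m+O(m\ln m).\qedhere
\]
\end{proof}

For the rest of this section, let $m=2n-2$ and $d=2n-1$. Let $\mv$ be the $d\times d$ matrix of Lemma \ref{lemma:round} for nodes that attain $D_m$. By Cramer's rule,
\begin{equation}
\label{eq:cramer}
\mv^{-1}\vv_m(x)\in[-1,1]^d\qquad\text{for all }x\in\Rbar.
\end{equation}
Together with Lemma \ref{lemma:sigma}, this shows that every nonzero $\vq\in\Z^d$ satisfies
\[
\sigma^{-m}\le\norm{\vq}_{(m)}\le\|\mv^\top\vq\|_1\le\sqrt d\,\|\mv^\top\vq\|_2.
\]
By Lemma \ref{lemma:round}, every point of $\R^d$ is within distance
\[
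\rho=\tfrac12d^{3/2}\sigma^m
\]
of the lattice $\Lambda=\mv^{-1}\Z^d$. This lattice has covolume $1/D_m$. Note also that if all coordinates of $\vp$ are positive, then $\mv\vp$ generates a positive definite Hankel matrix whose entries are at most $\norm{\vp}_1$ in absolute value.

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
For (a), we may assume $n\ge3$. By Theorem \ref{thm:key} and Lemma \ref{lemma:sigma}, there is a nonzero $R\in\Z[x]$ of degree at most $n-1$ with $\norm{R}_{(n-1)}=O(n^3\sigma^{-n})$. The number $R^\top\mh R$ is a positive integer. Hence \eqref{eq:mass} gives $1\le O(2^\ell n^6\sigma^{-2n})$, which is the claim.

For (b), let $\mathbf 1$ be the all-ones vector. Choose $\vp'\in\Lambda$ within distance $\rho$ of $\mv^{-1}\vh+2\rho\mathbf 1$, and let $\vh'=\mv\vp'\in\Z^d$. Then $\vh'-\vh=\mv\vp$ with $\vp\in[\rho,3\rho]^d$. So $\mh'-\mh$ is positive definite, and its entries are at most $3d\rho\le9n^{5/2}\sigma^{2n}$ in absolute value. The last assertion is the case $\mh=0$.
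\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $T=2^\ell/d$. The assumption on $\ell$ gives $T\ge4\rho$. Each Voronoi cell of $\Lambda$ has volume $1/D_m$ and lies within distance $\rho$ of its center.

The points of $\Lambda$ in $(0,T)^d$ give distinct positive definite integer Hankel matrices with entries at most $2^\ell$ in absolute value. Their cells cover $(\rho,T-\rho)^d$. So there are at least $(2^\ell/(2d))^dD_m$ such matrices.

Conversely, let $\mh$ be a positive semidefinite integer Hankel matrix with entries at most $2^\ell$. By Fact \ref{fact:moment}, \eqref{eq:mass} and \eqref{eq:cramer}, the lattice point $\mv^{-1}\vh$ lies in $[-2^{\ell+1},2^{\ell+1}]^d$. The cells of all such points lie in a cube of side $2^{\ell+2}+2\rho\le5\cdot2^\ell$. So there are at most $(5\cdot2^\ell)^dD_m$ such matrices. Lemma \ref{lemma:det} completes the proof.
\end{proof}

\section{Hankel Matrices below the Threshold}
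\label{sec:psd}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Let $m=2n-2$. For (a), let $\mh$ be a positive semidefinite integer Hankel matrix with entries at most $2^{cn+C_0}$, and take any decomposition as in Fact \ref{fact:moment}.

\paragraph{The nodes lie in a fixed finite set.}
Since $t(w_0)=1/\sigma<2^{-c/2}$, we can fix $N\ge1$ and a nonzero $Q\in\Z[x]$ of degree at most $N$ with $\norm{Q}_{(N)}<2^{-cN/2}$. These depend only on $c$. Let $R=Q^{\lfloor(n-1)/N\rfloor}$. By \eqref{eq:mass}, for large $n$,
\[
0\le R^\top\mh R\le2^{cn+C_0+1}\norm{Q}_{(N)}^{2\lfloor(n-1)/N\rfloor}<1.
\]
So the integer $R^\top\mh R$ is zero, and every finite node is a root of $Q$.

\paragraph{The nodes are totally real.}
Let $Z$ be the set of complex roots of $Q$. For large $n$ we have $|Z|\le m$, so a node at $\infty$ does not contribute to $h_0,\ldots,h_{|Z|-1}$. Hence
\[
h_j=\sum_{\alpha\in Z}u_\alpha\alpha^j\qquad(0\le j<|Z|),
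\]
where $u_\alpha>0$ if $\alpha$ is a node and $u_\alpha=0$ otherwise. This Vandermonde system has a unique solution, which lies in the splitting field of $Q$. The $h_j$ are rational, so $u_{g(\alpha)}=g(u_\alpha)$ for every automorphism $g$ of this field. Thus all conjugates of a finite node are nodes, and in particular they are real.

\paragraph{The nodes have small height.}
Let $\alpha$ be a finite node with primitive minimal polynomial $P=a\prod_{i=1}^d(x-\alpha_i)$. Let $k=n-1-N$, which is at least $d$ for large $n$. Consider the map
\[
G\longmapsto\big(\langle G,\vv_k(\alpha_i)\rangle\big)_{i=1}^d
\]
on integer polynomials of degree at most $k$, and let $\Gamma\subset\R^d$ be its image. By Gauss's lemma, the kernel has basis $P,xP,\ldots,x^{k-d}P$. Together with $1,x,\ldots,x^{d-1}$, these polynomials form a triangular system of determinant $a^{k-d+1}$. So the images of $1,x,\ldots,x^{d-1}$ generate a subgroup of index $a^{k-d+1}$ in $\Gamma$. It follows that $\Gamma$ is a lattice of covolume
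\[
\frac{\prod_{i<j}|\alpha_i-\alpha_j|}{a^{k-d+1}\prod_i\max(1,|\alpha_i|)^k}=O\big(\Ht(\alpha)^{-dk}\big).
\]
Here and below the constants are independent of $n$ and $\mh$, because $Z$ is a fixed finite set. Minkowski's theorem gives an integer polynomial $G$ with $G(\alpha)\ne0$ and $|\langle G,\vv_k(\alpha_i)\rangle|=O(\Ht(\alpha)^{-k})$ for all $i$.

Let $F$ be the product of the distinct nonconstant irreducible factors of $Q$ other than $P$. The polynomial $FG$ has degree less than $n-1$. So $\langle FG,\vv_{n-1}(x)\rangle$ vanishes at $\infty$ and at all finite nodes other than the $\alpha_i$, and it does not vanish at $\alpha$. By \eqref{eq:mass},
\[
1\le(FG)^\top\mh(FG)=O\big(2^{cn}\Ht(\alpha)^{-2n}\big).
\]
For large $n$, this excludes each of the finitely many $\alpha\in Z$ with $\Ht(\alpha)>2^{c/2}$. Part (a) follows.

\paragraph{All of $S_c$ occurs.}
For (b), let $d=|S_c|$ and take the points of $S_c$ as nodes in Lemma \ref{lemma:round}. The set $S_c$ is closed under conjugation, and the value of an integer polynomial at the node $\infty$ is an integer. By \eqref{eq:liouville}, the lemma applies with $\lambda=2^{-cn}$. Put $\rho=d2^{cn}/2$ and choose $\vp\in\Lambda$ within distance $\rho$ of $2\rho\mathbf 1$. All masses lie in $[\rho,3\rho]$. So $\mv\vp$ generates a positive semidefinite integer Hankel matrix with node set $S_c$ and entries at most $\frac32d^22^{cn}$ in absolute value. Its rank is $d$ when $n\ge d$.
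\end{proof}

\section{The Cost of Symmetric Factorization}
\label{sec:factor}

\begin{proof}[Proof of Theorem \ref{thm:factor}]
For (a), suppose $\mb$ is a factor of $\mh$. Then $\mb$ confines each integer $2^fh_j$ to an open interval of length at most $2^{f-\ell+1}\le2$. So one matrix $\mb$ is a factor of at most $2^{2n-1}$ inputs. The lower bound on $L$ now follows from Theorem \ref{thm:count}.

For the upper bound, represent a factor of $\mh$ by the position of $\mh$ in the lexicographic list of all inputs. The decoding rule recovers $\mh$ and returns a sufficiently accurate approximation to its square root. We make no claim about the speed of this rule. Finally, $\ell\ge\gamma n$ gives $\delta n^2\le(\delta/\gamma)n\ell<1.573\,n\ell$. Hence $L\ge0.42\,n\ell$ for large $n$.

For (b), we may assume that $n$ is large, since $\ell\le cn$ leaves only finitely many other inputs. Let $S=S_{1/2}=\{0,1,-1,\infty\}$ if $\ell\le n/2$, and let $S=S_c$ otherwise. Let $\alpha_1,\ldots,\alpha_e$ be the finite points of $S$. By Theorem \ref{thm:below}, there are $u_1,\ldots,u_e,u_\infty\ge0$ with
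\[
h_j=\sum_{i=1}^eu_i\alpha_i^j\quad(0\le j<2n-2),\qquad h_{2n-2}=u_\infty+\sum_{i=1}^eu_i\alpha_i^{2n-2}.
\]
Thus $\mh=\mb\mb^*$, where $\mb$ has the columns
\[
\sqrt{u_i}\,(1,\alpha_i,\ldots,\alpha_i^{n-1})^\top\quad(1\le i\le e)\qquad\text{and}\qquad\sqrt{u_\infty}\,(0,\ldots,0,1)^\top.
\]

The algorithm reads $h_0,\ldots,h_{e-1}$ and $h_{2n-2}$. It finds the $u_i$ by solving a fixed Vandermonde system, and then finds $u_\infty$ using repeated squaring. It replaces any negative approximation by zero, and outputs approximations to the $\alpha_i$ and to the $e+1$ square roots.

All these numbers, and all powers $\alpha_i^j$ with $j\le2n-2$, have absolute value $2^{O(\ell)}$. This is because either $|\alpha_i|\le1$ for all $i$, or $n<2\ell$. Also $|\sqrt u-\sqrt{u'}|\le\sqrt{|u-u'|}$ for $u,u'\ge0$. So a working precision of $O(\ell+\log n)$ bits makes the Frobenius error less than $2^{-\ell}$. The fixed algebraic numbers $\alpha_i$ can be computed to this precision in $\Otil(\ell)$ time by Newton's method. The rest of the algorithm uses $O(\log n)$ arithmetic operations and square roots at this precision, and so does the decoding of one entry. Both take $\Otil(\ell)$ time.
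\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

The cost of factoring a positive semidefinite Hankel matrix in fixed-point arithmetic changes abruptly at $\ell/n=\gamma$. It is $\Otil(\ell)$ when $\ell/n$ stays below a constant less than $\gamma$, and it is $\Omega(n\ell)$ once $\ell\ge\gamma n+\frac52\log n+4$. The fixed-point model is essential. The sequence $h_j=2^{j^2}$ consists of the moments of a log-normal distribution. It therefore gives positive definite Hankel matrices of every order whose entries need only $O(\log n)$ bits in floating-point notation.

Theorem \ref{thm:key} also has consequences outside linear algebra. With Lemma \ref{lemma:sigma}, it shows that $t_m(w_0)^{-1/m}$ approximates $\sigma$ with error $O((\log m)/m)$. It also applies to the classical integer Chebyshev problem on an interval $J=[a,b]$. Put $y=(2x-a-b)/(b-a)$, and let $W(x)=1$ on $J$ and $W(x)=|y|+\sqrt{y^2-1}$ elsewhere. Chebyshev's growth inequality gives $\max_J|Q|=\sup_\R|Q|/W^m$ for $\deg Q\le m$. The function $|\cos\theta|\,W(\tan\theta)$ extends to a weight of exponent $1/2$. So the least supremum norm on $J$ of a nonzero integer polynomial of degree at most $m$ is within a factor $O_J(m^5)$ of the $m$th power of the integer Chebyshev constant of $J$.

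Several questions remain. We have not determined the coefficient of $\log n$ in the threshold. We also do not know how the largest rank grows as $\ell$ passes from $(\gamma-o(1))n$ to the threshold. Finally, the exact value of $\sigma$ is open. By Theorem \ref{thm:threshold}, finding it is equivalent to finding the leading term of the least bit complexity of a positive definite Hankel matrix.

\appendix
\section{Omitted Proofs}
\label{sec:app}

We use the following case of Smith's theorem.

\begin{fact}[Smith \cite{Smi24}]
\label{fact:smith}
Let $A>2$, and let $\mu$ be a Borel probability measure on $[-A,A]$ with $\int\ln|Q|\,d\mu\ge0$ for every nonzero $Q\in\Z[x]$. Then there is an infinite sequence of distinct monic irreducible integer polynomials, with all roots in $[-A,A]$, whose normalized root-counting measures converge weakly to $\mu$.
\end{fact}

We also use two classical inequalities of Chebyshev. Let $Q$ be a nonzero integer polynomial, and let $M=\max_{[-A,A]}|Q|$. Then $M\ge(A/2)^{\deg Q}$. Moreover, $|Q(x)|\le M(2|x|/A)^m$ whenever $|x|\ge A$ and $m\ge\deg Q$.

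\begin{proof}[Proof of Lemma \ref{lemma:sigma}]
Let $t=t(w_0)\le1$, and let $\sigma'\ge\sigma$ be the constant of Definition \ref{def:sigma} for algebraic integers. Let $Q$ be a nonzero integer polynomial of degree at most $m$. By \eqref{eq:liouville}, every totally real $\alpha$ with $\Ht(\alpha)<\norm{Q}_{(m)}^{-1/m}$ is a root of $Q$. Hence $1/t\le\sigma$. It remains to prove that $t\le e^{-\lambda}$ whenever $0<\lambda<\ln\sigma'$.

Fix such a $\lambda$ and a number $A>2$. On $[-A,A]$, consider the continuous functions
\[
g_0(x)=\lambda-\ln\max(1,|x|),\qquad g_{Q,j}(x)=\max(\ln|Q(x)|,-j),
\]
where $Q\in\Z[x]$ is nonzero and $j\ge1$ is an integer. No probability measure gives all of them a nonnegative integral. Otherwise, by monotone convergence, it would satisfy the hypothesis of Fact \ref{fact:smith}. We would then get infinitely many totally real algebraic integers whose heights converge to a limit at most $e^\lambda<\sigma'$, which is a contradiction.

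By weak compactness, some finite subfamily has the same property, and we may assume that it contains $g_0$. The possible vectors of integrals of this subfamily form a compact convex set that misses the nonnegative orthant. By separation, some nonnegative combination of the subfamily is strictly negative on $[-A,A]$. After a small perturbation and a scaling, all its coefficients are positive integers. Replacing each $g_{Q,j}$ by $\ln|Q|$ only lowers the combination. We obtain a nonzero $Q\in\Z[x]$ and an integer $N\ge1$ with
\begin{equation}
\label{eq:aux}
|Q(x)|\le e^{-\lambda N}\max(1,|x|)^N\qquad\text{for }|x|\le A.
\end{equation}
Taking powers of $Q$, we can make $N$ as large as we like.

Let $\vartheta=\ln A/\ln(A/2)>1$ and $m=\lceil\vartheta N\rceil$, so that $A^N\le(A/2)^m$. By \eqref{eq:aux} and the first inequality of Chebyshev, $(A/2)^{\deg Q}\le A^N$. Hence $\deg Q\le m$. For $|x|\ge A$, the second inequality gives
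\[
|Q(x)|\le e^{-\lambda N}A^N(2|x|/A)^m\le e^{-\lambda N}|x|^m.
\]
Together with \eqref{eq:aux} and $m\ge N$, this shows that $\norm{Q}_{(m)}\le e^{-\lambda N}$. Letting $N\to\infty$ gives $t\le e^{-\lambda/\vartheta}$, and letting $A\to\infty$ gives $t\le e^{-\lambda}$. Therefore $\sigma'\le1/t\le\sigma\le\sigma'$.
\end{proof}

\end{document}
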